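# Collapse onto the Balance Manifold in Strongly Coupled Networks: Criterion, Limit Dynamics and a Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ noisy agents coupled all-to-all, with a total coupling strength $\gamma$ that diverges with $n$. Quiñinao and Touboul conjectured that such a network collapses, in a time of order $1/\gamma$, onto the distributions that produce no net input, provided these attract a single agent when the others are held fixed. We show that this fails for an excitatory–inhibitory network with conductance-based synapses, in particular at $\gamma=\sqrt n$. We then prove a corrected statement for general smooth kernels, under a moment bound. The linearized single-agent condition must be supplemented by a collective stability condition and a nondegeneracy condition. On an isolated piece of the balance manifold, and up to shrinking that piece, the three conditions are necessary and sufficient for exponential collapse uniformly in $n$. When they hold, and the initial states are i.i.d. with a compactly supported law in the basin of attraction, the network converges to an explicit McKean–Vlasov equation on the manifold. The convergence holds as $n,\gamma\to\infty$ at arbitrary relative speeds, on bounded time intervals during which the limit stays in that piece. The equation contains a noise-induced drift, which can survive even when all voltages coincide. An example shows that, without a spectral gap, the two limits need not commute.

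## 1. Introduction

Large systems of interacting agents are usually studied under a normalization that keeps the total input to each agent bounded. Individual contributions then average out, agents become independent, and their law solves a McKean–Vlasov equation [15]. Neuronal networks need not obey this normalization. Van Vreeswijk and Sompolinsky [16] proposed that synapses scale as the inverse square root of the number of inputs, and that the dynamics make the resulting large excitatory and inhibitory currents cancel. Barral and Reyes [1] later observed this scaling in cultured networks.

Quiñinao and Touboul [14] turned this cancellation into a conjecture about general interacting diffusions, and recast it as a double limit in the network size and the coupling strength. They proved concentration along subsequences for the mean-field equation of a one-dimensional model with separable coupling. They left open both the general conjecture and the motion that follows the collapse.

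The available results rely on particular couplings. For FitzHugh–Nagumo neurons with linear electrical synapses, the strong-coupling limit of the mean-field equation was obtained in [13], and with rates and profiles by Blaustein and Filbet [2]. The closest work is that of MacLaurin and Vilanova [10, 11]. They treat the joint limit at $\gamma=\sqrt n$, starting on the balance manifold, for finite-rank interactions in which the input does not depend on the activity of the receiving neuron. They also point out that stability of the population averages, absent from the conjecture, ought to be needed. Related singular limits appear for two-scale McKean–Vlasov systems [4] and flocking models [8].

This paper disproves the conjecture as formulated (Theorem 3.1) and proves a corrected version (Theorem 2.1), whose stability hypotheses are also necessary for uniform exponential collapse (Theorem 5.1). The corrected version identifies the limit dynamics and solves the double-limit problem under these hypotheses. Beyond smoothness and a moment bound, no structure is imposed on the kernel. The balanced measures may be diffuse, atomic or carried by submanifolds.

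In fixed dimension, diffusions forced onto a manifold were analyzed by Katzenberger [9] and by Funaki and Nagai [7]. Their method, which we follow, is to apply Itô's formula to the limit map of the fast flow. The regularity of that map goes back to Falconer [6], and explicit expressions for its derivatives are in Parsons and Rogers [12]. Here the dimension diverges, so every estimate must be uniform in $n$. Moreover, when $\gamma$ grows more slowly than $\log n$, one cannot expect all the agents to remain near the manifold.

Section 2 gives the framework and the main theorem. Section 3 applies it to neuronal networks and presents the counterexample. Section 4 discusses the double limit. Section 5 states the converse and outlines the proofs, which occupy the appendices.

## 2. Mathematical framework and corrected conjecture

We consider agents $x^1,\dots,x^n\in\mathbb R^d$ satisfying
$$dx^i_t=\big(f(x^i_t)+\gamma F^i(\mathbf x_t)\big)dt+\sigma(x_t^i)\,dW^i_t,\qquad F^i(\mathbf x)=\frac1n\sum_{j=1}^n b(x^i,x^j),\tag{2.1}$$
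where the $W^i$ are independent Brownian motions. Several populations of size $n$, as in [14], are included by letting an agent consist of one neuron from each population.

We write $\|\mathbf x\|=\max_i|x^i|$, $\mu_{\mathbf x}=\frac1n\sum_i\delta_{x^i}$ and $a=\sigma\sigma^\top$. The Wasserstein distances are denoted by $\mathcal W_p$. The space $\mathcal P_2$ of laws with finite second moment carries $\mathcal W_2$. With $B_\mu(x)=\int b(x,y)\mu(dy)$, the *balance manifold* is
$$\mathcal B=\{\mu:\ B_\mu=0\text{ on }\operatorname{supp}\mu\}.$$

Conjecture 1 of [14] makes two assertions. If $\mathcal B$ is nonempty, some asymptotic solution remains in it. If, in addition, the support of each $\mu\in\mathcal B$ attracts nearby solutions of $\dot x=B_\mu(x)$, with $\mu$ frozen, then the network collapses onto $\mathcal B$ on the time scale $1/\gamma$.

### 2.1. Assumptions and stability criterion

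Our standing assumptions are the following.

- **(R1)** The maps $f,b$ are locally Lipschitz, and $\sigma$ is bounded and Lipschitz. There is an open convex set $V$ on which $f$ is Lipschitz. On $V\times V$, $b$ is $C^4$ with bounded derivatives of orders 1 to 4. The map $b(x,\cdot)$ is Lipschitz on $\mathbb R^d$, uniformly in $x\in V$.
- **(R2)** For initial states in a fixed bounded set, (2.1) does not explode, and $\mathbb E\sup_{t\le T}\frac1n\sum_i|x^i_t|^2\le C\gamma^q$, with $C,q$ independent of $n$ and of $\gamma\ge1$.

For instance, (R2) holds if $b$ is bounded and $x\cdot f(x)\le C(1+|x|^2)$.

To select a piece of $\mathcal B$, fix open sets $U\subset V$ and $\mathcal O\subset\mathcal P_2$, and a number $\delta>0$. A configuration of any size $n$ is *nearly balanced* if $\mathbf x\in U^n$, $\mu_{\mathbf x}\in\mathcal O$ and $\|F(\mathbf x)\|\le\delta$. We always take the piece to be *isolated*: every agent of a nearly balanced configuration is at distance at least $\delta$ from $U^c$. This is no restriction when $U=\mathbb R^d$. Set
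$$\mathcal M=\{\mu\in\mathcal B\cap\mathcal O:\ \operatorname{supp}\mu\subset U\}.$$

For $\mu\in\mathcal M$, define
$$A_\mu(x)=\int\partial_xb(x,y)\mu(dy),\qquad (L_\mu g)(x)=A_\mu(x)g(x)+\int\partial_yb(x,y)g(y)\mu(dy).$$
The operator $L_\mu$ acts on $C_b(\operatorname{supp}\mu;\mathbb R^d)$. The criterion is that, for some constants $K,\lambda>0$:

- **(H1) Individual stability.** $|A_\mu(x)e^{sA_\mu(x)}|\le Ke^{-\lambda s}$ for $\mu\in\mathcal M$, $x\in\operatorname{supp}\mu$ and $s\ge0$.
- **(H2) Collective stability.** $\|L_\mu e^{sL_\mu}\|\le Ke^{-\lambda s}$ for $\mu\in\mathcal M$ and $s\ge0$.
- **(H3) Nondegeneracy.** Every nearly balanced $\mathbf x$ is within distance $K\|F(\mathbf x)\|$ of a zero of $F$.

Condition (H1) is the linearized form of the condition in [14]. Both (H1) and (H2) allow neutral directions, along which the slow motion takes place.

### 2.2. Dynamics on the balance manifold

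Under (H1) and (H2), the following objects are well defined:
$$P_\mu(x)=\lim_{s\to\infty}e^{sA_\mu(x)},\qquad \Pi_\mu=\lim_{s\to\infty}e^{sL_\mu},\qquad S_\mu=\int_0^\infty(e^{sL_\mu}-\Pi_\mu)\,ds,$$
$$\Sigma_\mu=\int_0^\infty\big(e^{sA_\mu}a\,e^{sA_\mu^\top}-P_\mu aP_\mu^\top\big)ds.$$
Lemma A.1 shows that $\Pi_\mu g=P_\mu g+\int Q_\mu(\cdot,y)g(y)\mu(dy)$ for a bounded kernel $Q_\mu$. This formula also defines $\Pi_\mu f$ when $f$ is unbounded. For a matrix field $c$, set
$$\mathcal H_\mu[c](x)=\int\big(\partial^2_{xx}b(x,y):c(x)+\partial^2_{yy}b(x,y):c(y)\big)\mu(dy),$$
where the colon contracts the two differentiation indices. The noise-induced drift is
$$h_\mu=\tfrac12\Pi_\mu\mathcal H_\mu[\Sigma_\mu]+\tfrac12S_\mu\mathcal H_\mu[P_\mu aP_\mu^\top],$$
and the limit equation is
$$d\bar x_t=\big(\Pi_{\mu_t}f+h_{\mu_t}\big)(\bar x_t)\,dt+P_{\mu_t}(\bar x_t)\sigma(\bar x_t)\,dW_t,\qquad \mu_t=\operatorname{Law}(\bar x_t).\tag{2.2}$$
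The drift is projected collectively, whereas the noise is projected individually.

The initial collapse from a compactly supported law $\nu$ is described by
$$\partial_s\psi_s(x)=\int b(\psi_s(x),\psi_s(y))\,\nu(dy),\qquad\psi_0(x)=x\in\operatorname{supp}\nu.$$
We say that $\nu$ is *attracted to* $\mathcal M$ if $\psi_s$ exists for all $s\ge0$, takes values in $V$, and converges uniformly to a map $\psi_\infty$ with $(\psi_\infty)_\#\nu\in\mathcal M$.

**Theorem 2.1.** *Assume (R1), (R2) and (H1)–(H3). Let the $x_0^i$ be i.i.d., independent of the noise, with a compactly supported law $\nu$ attracted to $\mathcal M$.*

*(i) Equation (2.2) with $\bar x_0=\psi_\infty(x_0)$ has a unique strong solution whose law is a continuous curve in $\mathcal M$. It is defined up to a time $T^*>0$, which is either infinite or the time at which $\mu_t$ reaches $\partial\mathcal O$.*

*Let $\bar x^i$ be the solution associated with $(x_0^i,W^i)$. Fix $i$ and $0<t_1\le T<T^*$, and let $\min(n,\gamma)\to\infty$.*

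*(ii) There are $C,c>0$ such that, with probability tending to one,*
$$|F^i(\mathbf x_t)|\le C\big(e^{-c\gamma t}+\gamma^{-1/2}\log\gamma\big)\quad\text{for all }t\le T.$$

*(iii) In probability,*
$$\sup_{t\le T}\big|x^i_t-\bar x^i_t-(\psi_{\gamma t}-\psi_\infty)(x^i_0)\big|\to0,\qquad\sup_{t_1\le t\le T}\mathcal W_1(\mu_{\mathbf x_t},\mu_t)\to0.$$

Since the $\bar x^i$ are independent, (iii) includes propagation of chaos. Attraction is automatic near $\mathcal M$.

**Proposition 2.2.** *Assume (R1) and (H1)–(H3). For each $\eta>0$ there is $\delta_\eta>0$ with the following property. Every $\nu$ with compact support in $U$, with $\operatorname{dist}(\nu,\mathcal O^c)\ge2\eta$, and with $|B_\nu|\le\delta_\eta$ on its support, is attracted to $\mathcal M$.*

## 3. Asymptotic behaviors of neuronal networks

Below, $\langle\cdot\rangle$ denotes integration against the current measure. A FitzHugh–Nagumo neuron has state $(v,w)$ and intrinsic drift $(f_0(v)-w,\ f_1(v,w))$, where $f_0$ is a cubic with negative leading coefficient and $f_1$ is affine. Noise of constant amplitude $\sigma$ acts on $v$. In the first two examples, (R2) follows from Itô's formula and the inequality $C\gamma v^2-cv^4\le C'\gamma^2$.

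### 3.1. Electrical synapses with rectification

Let $b=(\phi(v'-v),0)$, where $v'$ is the presynaptic voltage. Assume that $\phi\in C^4$ has bounded derivatives of orders 1 to 4, that $\phi(0)=0$, and that $\phi'\ge g_0>0$. Take $U=V=\{|v|<R+1\}$ and $\mathcal O=\{|\langle v\rangle|<R\}$.

Evaluating $F$ at the largest and smallest voltages gives $\max_i|v^i-\langle v\rangle|\le\|F\|/g_0$. This proves isolation for small $\delta$, and (H3). It also shows that the range of the voltages shrinks at rate $g_0$ under the fast flow. Hence every compactly supported law is attracted once $R$ is large.

Balanced measures have a single voltage. With $g=\phi'(0)$,
$$A_\mu=\operatorname{diag}(-g,0),\qquad L_\mu(u_1,u_2)=\big(g(\langle u_1\rangle-u_1),0\big),$$
so (H1) and (H2) hold. We find $\Pi_\mu(u_1,u_2)=(\langle u_1\rangle,u_2)$, $P_\mu aP_\mu^\top=0$ and $\Sigma_\mu=\operatorname{diag}(\sigma^2/2g,0)$. The limit, valid on every bounded time interval, is
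$$\dot v=f_0(v)-\langle w\rangle+\frac{\sigma^2\phi''(0)}{2\phi'(0)},\qquad\dot w=f_1(v,w).$$
For linear $\phi$ this is the equation of [13, 2], now obtained along every sequence $\gamma(n)\to\infty$. If $\phi''(0)\ne0$, the noise leaves a current of order one although the voltage distribution is a Dirac mass.

### 3.2. Chemical synapses

In the two-population model of [14], each neuron carries a conductance satisfying $\dot s=-s/\tau+\alpha(v)(1-s)$, with $\alpha\ge0$ a smooth sigmoid. A neuron of population $p\in\{E,I\}$ receives the current $\gamma\sum_qg_{qp}(v-E_q)\bar s_q$, where $\bar s_q$ is the mean conductance of population $q$. The conductances remain in a bounded interval, so we may truncate the coefficients smoothly outside it. Put
$$\Lambda_p=\sum_qg_{qp}\bar s_q,\qquad v_p^*(\bar s)=\Lambda_p^{-1}\sum_qg_{qp}E_q\bar s_q.$$
Take $U=V=\{|v_E|,|v_I|<R+1\}$ and $\mathcal O=\{\Lambda_p<-1/R,\ |v_p^*|<R,\ p=E,I\}$.

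The input equals $\gamma\Lambda_p(v-v_p^*)$, which gives isolation and (H3). It also shows that every compactly supported law with $\Lambda_E,\Lambda_I<0$ is attracted once $R$ is large. The ranges of $A_\mu$ and $L_\mu$ consist of voltage perturbations, on which both act as multiplication by $\Lambda_p$. Hence (H1) and (H2) hold.

The coupling does not act on $(w,s)$, so (2.2) leaves their equations unchanged. As long as $\Lambda_E,\Lambda_I<0$, the limit is therefore
$$v_p=v_p^*(\bar s),\qquad \frac{d\bar s_p}{dt}=-\frac{\bar s_p}{\tau}+\alpha\big(v_p^*(\bar s)\big)(1-\bar s_p).$$
This confirms the collapse predicted in [14] for this model. The subsequent motion of the voltages is governed by a closed planar system that does not involve $f_0$, $f_1$ or $\sigma$.

### 3.3. Diffuse balanced states

Let $b(x,y)=\alpha(x)\beta(y)$, where $\alpha$ is matrix-valued, $\beta$ is vector-valued, and both are bounded in $C^4$. Let $f$ be Lipschitz and $U=V=\mathbb R^d$. Let $\mathcal O$ be the set where the eigenvalues of $J_\mu=\langle D\beta\,\alpha\rangle$ have real part less than some $-\lambda_0<0$.

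Since $J_\mu\langle\beta\rangle=\langle D\beta\,B_\mu\rangle$, balance means $\langle\beta\rangle=0$. Then $A_\mu=0$ and $L_\mu e^{sL_\mu}g=\alpha e^{sJ_\mu}\langle D\beta\,g\rangle$, which gives (H1) and (H2). The inverse function theorem applied to $k\mapsto\frac1n\sum_j\beta(x^j+\alpha(x^j)k)$ gives (H3). Equation (2.2) becomes
$$d\bar x=\Big(f-\alpha J_{\mu_t}^{-1}\big\langle D\beta f+\tfrac12D^2\beta:a\big\rangle\Big)(\bar x)\,dt+\sigma(\bar x)\,dW.$$
This is the type of limit found in [11]. We require more smoothness and compact initial support, but we allow any scaling, an initial layer, and an input that depends on the state of the receiving neuron.

### 3.4. A network that does not balance

Consider $n$ excitatory and $n$ inhibitory leaky neurons with instantaneous conductances and reversal potentials $\pm1$:
$$dv^{p,i}=\Big(-v^{p,i}+\gamma g_p\big[\bar s_E(1-v^{p,i})-\bar s_I(1+v^{p,i})\big]\Big)dt+dW^{p,i}.\tag{3.1}$$
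Here $\bar s_q=\frac1n\sum_j\mathsf s(v^{q,j})$, $\mathsf s(v)=1+\frac12\tanh8v$, $g_E=4$ and $g_I=1$.

The bracket vanishes at a single voltage, which is the same for both populations. Balance therefore forces $\bar s_E=\bar s_I$, and then $v=0$. Thus $\mathcal B=\{(\delta_0,\delta_0)\}$. The frozen equation is $\dot v=-2g_pv$, so the hypothesis of the conjecture holds globally and with an exponential rate.

Write $\|\mathbf v\|_2^2=\frac1n\sum_{p,i}|v^{p,i}|^2$. Let $m=(m_E,m_I)$ be the mean voltages, and let $u^{p,i}=v^{p,i}-m_p$.

**Theorem 3.1.** *There is $\eta>0$ with the following property. Let $\gamma(n)/\log n\to\infty$. Take any initial states independent of the noise with $\sup_n\mathbb E\|\mathbf v_0\|_2^2<\infty$. Then, for every $t>0$,*
$$\|\mathbf u_t\|_2\to0\ \text{ in probability},\qquad\mathbb P(|m_t|<\eta)\to0.$$

Each population synchronizes, but away from balance, even if the network starts exactly balanced. If asymptotic solutions are understood as limits of the network, both assertions of the conjecture fail, in particular for $\gamma=\sqrt n$ and $\gamma=n$. The mechanism is the classical excitatory–inhibitory instability [17], which violates (H2).

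## 4. The double-limit viewpoint

Theorem 2.1 only requires $\min(n,\gamma)\to\infty$. Under its hypotheses, every path through the double-limit diagram of [14] leads to (2.2). This includes the two iterated limits, whenever the inner limit exists.

Without a spectral gap this can fail. On the circle, take $f=0$, $\sigma=1$ and
$$b(x,y)=\sum_{k\ge1}\frac{2^{-k}}{k}\sin k(x-y).\tag{4.1}$$
The uniform law is balanced, and there $A_\mu=0$. The nonzero eigenvalues of $L_\mu$ are $-2^{-k-1}$. They are all stable, but they accumulate at zero.

**Proposition 4.1.** *For (4.1), start from $x_0^i=2\pi i/n$. If $\gamma/n\to0$, then $x^i_t-x^i_0-W_t^i\to0$. If $n$ is fixed and $\gamma\to\infty$, then $x^i_t-x^i_0\to\frac1n\sum_jW^j_t$. Both limits hold in probability, uniformly on bounded time intervals.*

Taking $n\to\infty$ first thus gives independent Brownian agents. Taking $\gamma\to\infty$ first gives motionless ones.

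## 5. Theoretical results: the converse and the strategy of proof

We say that *uniform exponential collapse* holds if there are $C,c>0$ such that, for every $n$, every nearly balanced $\mathbf x_0$ and every $s\ge0$,
$$\|F(\mathbf x_{s/\gamma})\|\le Ce^{-cs}\|F(\mathbf x_0)\|+o(1)\quad\text{in probability as }\gamma\to\infty.$$

**Theorem 5.1.** *Assume (R1) and (R2). Uniform exponential collapse implies (H1)–(H3). Conversely, for any $\eta>0$, (H1)–(H3) imply uniform exponential collapse once $\mathcal O$ is replaced by $\{\mu:\operatorname{dist}(\mu,\mathcal O^c)>\eta\}$ and $\delta$ is decreased.*

The proof of Theorem 2.1 proceeds as follows.

- We show that the linearized fast flow remains, for all times, the sum of a block-diagonal matrix and a matrix with entries $O(1/n)$.
- We bound three derivatives of the limit map $\Phi$ of the fast flow in the maximum norm, uniformly in $n$.
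- We write the Itô correction for $\Phi$ as an average over random signs. These have bounded maximum norm, so no factor of $n$ appears.
- We replace each agent that experiences an unusually large fluctuation by a noiseless copy. The modified network stays near the manifold in the maximum norm. The expected proportion of replaced agents is smaller than any power of $1/\gamma$, whatever $n$ is.

## 6. Discussion and conclusion

Attraction of a single agent in a frozen field does not decide whether a network balances. In the two FitzHugh–Nagumo models that motivated the conjecture, the collective modes happen to be harmless. In general they must be tested through $L_\mu$. The same operator then determines the slow dynamics, including a contribution of the noise that is lost if one simply substitutes a Dirac mass into the equations.

Our results concern homogeneous all-to-all coupling and bounded time intervals. They do not cover quenched random connectivity, initial laws whose support meets a basin boundary, or the evolution after the stable region is left. For kernels without a gap, Proposition 4.1 shows that the limit can depend on $\gamma(n)$. We have not located the scaling at which it changes.

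## Appendix A. Estimates on the fast dynamics

Constants $C,c$ never depend on $n$ or $\gamma$. We denote by $\Psi_s$ the flow of $\dot{\mathbf x}=F(\mathbf x)$. By (R1), the derivatives of $F$ of orders 1 to 4 are bounded on $V^n$ in the maximum norm, uniformly in $n$. Unless stated otherwise, (H1)–(H3) are in force in Appendices A and B.

Let $\mathfrak A_\mu$ be the set of pairs $(p,k)$ of bounded continuous matrix functions on $\operatorname{supp}\mu$ and $(\operatorname{supp}\mu)^2$. It is a Banach algebra for the norm $\sup|p|+\sup|k|$ and the product
$$(p,k)(p',k')=\Big(pp',\ p(x)k'(x,y)+k(x,y)p'(y)+\int k(x,z)k'(z,y)\mu(dz)\Big).$$
It acts on vector fields by $g\mapsto pg+\int k(\cdot,y)g(y)\mu(dy)$, and $L_\mu=(A_\mu,\partial_yb)$. If $\mu=\mu_{\mathbf z}$, it also acts on $(\mathbb R^d)^n$ through the block matrix $p(z^i)\delta_{ij}+k(z^i,z^j)/n$. This action is a homomorphism of norm at most one, and it sends $L_\mu$ to $DF(\mathbf z)$.

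**Lemma A.1.** *For $\mu\in\mathcal M$, the element $e^{sL_\mu}=(e^{sA_\mu},k_s)$ converges in $\mathfrak A_\mu$ to $\Pi_\mu=(P_\mu,Q_\mu)$, with error at most $Ce^{-cs}$. The functions $P_\mu(x)$, $Q_\mu(x,y)$ and $h_\mu(x)$ are bounded and jointly Lipschitz in $\mu\in\mathcal M$ and $x,y\in\operatorname{supp}\mu$.*

*Proof.* By (H1) and (H2), the matrices $e^{sA}$ and the operators $e^{sL}$ on $C_b$ converge at rate $\lambda$. Put $\kappa_y=\partial_yb(\cdot,y)$, and let operators act on its columns. Duhamel's formula gives
$$\begin{aligned}k_s(\cdot,y)&=\int_0^s\big(e^{(s-u)L}\kappa_y\big)e^{uA(y)}du\\&=s(\Pi\kappa_y)P(y)+(S\kappa_y)P(y)+(\Pi\kappa_y)\int_0^\infty\big(e^{uA(y)}-P(y)\big)du+O\big((1+s)e^{-\lambda s}\big).\end{aligned}$$
Since $\Pi L=0$ and $AP=0$, every $g\in C_b$ satisfies
$$0=\Pi L(Pg)=\int(\Pi\kappa_y)P(y)g(y)\,\mu(dy).$$
By continuity in $y$, $(\Pi\kappa_y)P(y)=0$ on the support. The term linear in $s$ vanishes, which proves the first claim. In particular, $\Pi$ and $S$ are bounded in $\mathfrak A_\mu$.

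We have $L\Pi=\Pi L=S\Pi=\Pi S=0$ and $LS=SL=\Pi-I$. Hence $(\Pi-L)^{-1}=\Pi+S$. For two such triples in the same algebra, it follows that
$$\begin{aligned}\Pi-\Pi'&=\Pi(L-L')S'+S(L-L')\Pi',\\(\Pi+S)-(\Pi'+S')&=(\Pi+S)(L-L'-\Pi+\Pi')(\Pi'+S').\end{aligned}\tag{A.1}$$

Take $\mu,\mu'\in\mathcal M$ and an optimal coupling $\pi$. Both algebras embed in the algebra built on the whole product $\Omega=\operatorname{supp}\mu\times\operatorname{supp}\mu'$ with the measure $\pi$. On $\Omega$, set $\varpi(x,x')=|x-x'|+\mathcal W_2(\mu,\mu')$. Let $[(p,k)]$ be the least constant $C$ such that
$$|p(\omega)|\le C\varpi(\omega),\qquad|k(\omega,\tilde\omega)|\le C\big(\varpi(\omega)+\varpi(\tilde\omega)\big).$$
Because $\int\varpi\,d\pi\le2\inf\varpi$, we have $[XY]+[YX]\le C\|X\|\,[Y]$. Assumption (R1) gives $[L-L']\le C$. Thus (A.1) gives $[\Pi-\Pi']+[S-S']\le C$, which is the claim for $P$ and $Q$.

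Next apply (A.1) to the finite-dimensional operators $c\mapsto A_\mu(x)c+cA_\mu(x)^\top$. This shows that $\Sigma_\mu(x)$ is bounded and Lipschitz. So are $\mathcal H_\mu[\Sigma_\mu]$ and $\mathcal H_\mu[P_\mu aP_\mu^\top]$, since $D^2b$ is bounded and Lipschitz. The claim for $h$ follows from $Xg-X'g'=(X-X')g+X'(g-g')$ with $X=\Pi$ and $X=S$. ∎

Let $\mathcal Z_\eta$ be the set of zeros $\mathbf z\in U^n$ of $F$ with $\operatorname{dist}(\mu_{\mathbf z},\mathcal O^c)\ge\eta$.

**Lemma A.2.** *For each $\eta>0$ there are $r,C,c>0$, independent of $n$, such that the following holds when $\operatorname{dist}(\mathbf x,\mathcal Z_\eta)<r$. The orbit of $\mathbf x$ stays nearly balanced and converges to a nearly balanced zero $\Phi(\mathbf x)$ of $F$, with*
$$\|F(\Psi_s\mathbf x)\|+\|\Psi_s\mathbf x-\Phi(\mathbf x)\|\le Ce^{-cs}\|F(\mathbf x)\|.\tag{A.2}$$
*Moreover, $\Phi$ is $C^3$ and $D\Phi\,F=0$. For $k=1,2,3$, we have $D^k\Psi_s\to D^k\Phi$ and $\|D^k\Phi\|\le C$.*

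*Proof.* Fix $\mathbf z^0\in\mathcal Z_\eta$. By isolation, a ball $B(\mathbf z^0,r_0)$, with $r_0$ independent of $n$, consists of nearly balanced configurations. For $\mathbf x$ in a smaller ball $B(\mathbf z^0,r_1)$, (H3) gives a zero $\mathbf z\in B(\mathbf z^0,r_0)$ with $\|\mathbf x-\mathbf z\|\le K\|F(\mathbf x)\|$. With $L=DF(\mathbf z)$, Taylor's formula gives, for $s\le s_1$,
$$F(\Psi_s\mathbf x)=Le^{sL}(\mathbf x-\mathbf z)+O\big(C_{s_1}\|\mathbf x-\mathbf z\|^2\big).$$
Lemma A.1 gives $\|Le^{sL}\|\le Ce^{-cs}$. Choose $s_1$ large and then $r_1$ small. Then $\|F\|$ is at least halved at time $s_1$, while the orbit travels at most $C\|F(\mathbf x)\|$. Starting in $B(\mathbf z^0,2r)$ with $r$ small, this step can be iterated without leaving $B(\mathbf z^0,r_1)$. This proves (A.2).

Along the orbit, $DF(\Psi_s\mathbf x)=DF(\Phi(\mathbf x))+O(e^{-cs})$, and $DF(\Phi(\mathbf x))$ generates a bounded semigroup. By Gronwall's lemma, the propagator of the linearized equation is uniformly bounded. The higher variational equations then give $\|D^k\Psi_s\|\le C(1+s)^{k-1}$ for $1\le k\le4$.

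Consequently, $G_s=F\circ\Psi_s$ satisfies $\|G_s\|\le Ce^{-cs}$ and $\|D^4G_s\|\le C(1+s)^3$ on $B(\mathbf z^0,2r)$. Let $\mathbf x\in B(\mathbf z^0,r)$, $\|\mathbf v\|\le1$ and $0<\xi\le r$. The cubic Taylor polynomial of $u\mapsto G_s(\mathbf x+u\mathbf v)$ is bounded on $[0,\xi]$ by $C(e^{-cs}+\xi^4(1+s)^3)$. Bounding its coefficients and polarizing, we obtain
$$\|D^kG_s(\mathbf x)\|\le C\xi^{-k}\big(e^{-cs}+\xi^4(1+s)^3\big),\qquad k\le3.$$
With $\xi=re^{-cs/4}$, the right side is integrable in $s$. Since $\Psi_s=\mathrm{id}+\int_0^sG_u\,du$, the claims on derivatives follow. Finally, $\Phi\circ\Psi_s=\Phi$ gives $D\Phi\,F=0$. ∎

We also use Dobrushin's estimate [5]. Suppose that $\psi$ exists on $[0,s]$ with values in $V$, and that all $x^i\in\operatorname{supp}\nu$. Then, provided the right side is small,
$$\sup_{u\le s}\max_i|(\Psi_u\mathbf x)^i-\psi_u(x^i)|\le C_s\mathcal W_2(\mu_{\mathbf x},\nu).\tag{A.3}$$
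Indeed, $\psi_u$ is Lipschitz, so $(\psi_u(x^i))_i$ solves the fast equation up to an error of this size, and Gronwall's lemma applies.

*Proof of Proposition 2.2.* Choose points $x^1,x^2,\dots$ in $\operatorname{supp}\nu$ whose empirical measures converge to $\nu$. They are dense in the support. If $\delta_\eta$ is small and $n$ is large, $\mathbf x=(x^1,\dots,x^n)$ is nearly balanced and, by (H3), within $r$ of $\mathcal Z_\eta$. In particular, $\operatorname{supp}\nu$ is at distance at least $\delta$ from $U^c$.

By (A.2) and (A.3), $\sup|\partial_s\psi_s|\le C\delta_\eta e^{-cs}$ for as long as $\psi$ exists in $V$. For small $\delta_\eta$, the total displacement is less than $\min(\delta,\eta)$. Hence $\psi$ is global and converges uniformly, and $(\psi_\infty)_\#\nu\in\mathcal M$. ∎

*Proof of Theorem 5.1.* For fixed $n$, $\mathbf x_{s/\gamma}\to\Psi_s\mathbf x_0$ in probability for as long as the flow exists. Uniform exponential collapse is therefore equivalent to
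$$\|F(\Psi_s\mathbf x)\|\le Ce^{-cs}\|F(\mathbf x)\|\quad\text{for nearly balanced }\mathbf x,\tag{A.4}$$
a bound which also excludes explosion. The second assertion of the theorem follows from (H3) and Lemma A.2.

Now assume (A.4), but not (H1)–(H3). Integration in $s$ gives (H3). Differentiation at a zero $\mathbf z$ with $\mu_{\mathbf z}\in\mathcal M$ gives $\|DF(\mathbf z)e^{sDF(\mathbf z)}\|\le Ce^{-cs}$.

Let $\mu\in\mathcal M$. Choose $x^1,x^2,\dots$ in its support, with $x^1$ arbitrary and $\mu_{\mathbf x}\to\mu$ in $\mathcal W_2$. Then $\|F(\mathbf x)\|\to0$, so by (H3) $\mathbf x$ is within $o(1)$ of such a zero. Thus $J=DF(\mathbf x)$ satisfies $\|Je^{sJ}\|\le Ce^{-cs}+o(1)$ for each $s$. For $g\in C_b$ and $v\in\mathbb R^d$, we have in the maximum norm
$$J\big(g(x^j)\big)_j=\big(L_\mu g(x^j)\big)_j+o(1),\qquad J(v,0,\dots,0)=(A_\mu(x^1)v,0,\dots,0)+o(1).$$
The first relation holds because weak convergence is uniform over the bounded equicontinuous family $\{\partial_yb(x,\cdot)g\}_x$. Both relations extend to powers of $J$, and hence to $Je^{sJ}$. Reading off the first coordinate gives (H2) and (H1). ∎

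## Appendix B. The joint limit

### B.1. The Itô correction

For $\theta\in\{0,1\}^n$, put $\mathcal I_\theta(\mathbf x)=\frac12\sum_j\theta^j\,\partial^2_{x^jx^j}\Phi(\mathbf x):a(x^j)$.

**Lemma B.1.** *Let $\mathbf z\in\mathcal Z_\eta$, $\mu=\mu_{\mathbf z}$ and $\|\mathbf x-\mathbf z\|<r$. Then $D\Phi(\mathbf z)$ is the matrix of $\Pi_\mu$, and*
$$|\mathcal I_\theta(\mathbf x)^i-h_\mu(z^i)|\le C\Big(\|\mathbf x-\mathbf z\|+\frac1n+(1-\theta^i)+\frac1n\sum_j(1-\theta^j)\Big).$$

*Proof.* The first claim follows from $D\Psi_s(\mathbf z)=e^{sL}$. Let $\zeta^j$ be independent vectors of independent symmetric signs, and put $v^j=\theta^j\sigma(x^j)\zeta^j$. Then $\|\mathbf v\|\le C$ and $\mathcal I_\theta(\mathbf x)=\frac12\mathbb E\,D^2\Phi(\mathbf x)[\mathbf v,\mathbf v]$. By Lemma A.2, $\mathcal I_\theta$ is Lipschitz on $B(\mathbf z,r)$, uniformly in $n$. We may therefore take $\mathbf x=\mathbf z$.

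The second variational equation gives
$$\mathbb E\,D^2\Psi_s(\mathbf z)[\mathbf v,\mathbf v]=\int_0^se^{(s-u)L}\mathbf g_u\,du,\qquad\mathbf g_u=\mathbb E\,D^2F(\mathbf z)[e^{uL}\mathbf v,e^{uL}\mathbf v].$$
Here $\mathbf g_u$ converges exponentially to some $\mathbf g_\infty$. The left side converges, so $\Pi\mathbf g_\infty=0$ and
$$2\mathcal I_\theta(\mathbf z)=S\mathbf g_\infty+\Pi\int_0^\infty(\mathbf g_u-\mathbf g_\infty)\,du.\tag{B.1}$$

By Lemma A.1, $(e^{uL}\mathbf v)^i=e^{uA(z^i)}v^i+\frac1n\sum_jk_u(z^i,z^j)v^j$. The covariance of coordinates $i$ and $j$ is thus
$$\delta_{ij}c_u^i+\tfrac1nR_u^{ij},\qquad c^i_u=\theta^ie^{uA(z^i)}a(z^i)e^{uA(z^i)^\top},$$
where $R_u^{ij}$ is bounded and converges exponentially, uniformly in $i,j,n$. In $D^2F$, the mixed derivative $\partial^2_{xy}b$ meets the diagonal part only in the term $j=i$, which has weight $1/n$. Therefore
$$\mathbf g_u=\mathcal H[\mathbf c_u]+\tfrac1n\tilde{\mathbf g}_u,\qquad\mathcal H[\mathbf c]^i=\frac1n\sum_j\big(\partial^2_{xx}b(z^i,z^j):c^i+\partial^2_{yy}b(z^i,z^j):c^j\big),$$
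with $\tilde{\mathbf g}_u$ bounded and exponentially convergent. Substitution in (B.1) gives
$$2\mathcal I_\theta(\mathbf z)=S\mathcal H[\theta PaP^\top]+\Pi\mathcal H[\theta\Sigma]+O(1/n).$$
For $\theta\equiv1$, the main term is $2h_\mu$. Each of $S$, $\Pi$ and $\mathcal H$ is a bounded diagonal part plus entries $O(1/n)$, which gives the stated dependence on $\theta$. ∎

### B.2. The limit equation

By Lemma A.1 and McShane's extension theorem, we can extend $P,Q,h$ to bounded Lipschitz functions of $x,y\in\mathbb R^d$ and $\mu\in\mathcal P_2$. Let $\tilde f$ be a Lipschitz extension of $f|_V$, and set
$$G(x,\mu)=P_\mu(x)\tilde f(x)+\int Q_\mu(x,y)\tilde f(y)\mu(dy)+h_\mu(x),\qquad\Gamma(x,\mu)=P_\mu(x)\sigma(x).$$
We first solve (2.2) with these extended coefficients, using a localization in the spirit of [3]. Two estimates are needed.

*Gaussian bounds.* Suppose that
$$|z^i_t|\le C+C\int_0^t\Big(|z^i|+\frac1n\sum_j|z^j|\Big)dt'+|N^i_t|,$$
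where the $N^i$ are continuous martingales started at zero with $\langle N^i\rangle_T\le C$. Gronwall's lemma, the exponential martingale inequality and Jensen's inequality give
$$\mathbb E\exp\big(c\sup_{t\le T}|z^i_t|^2\big)\le C.\tag{B.2}$$
The same holds with an expectation in place of the average. In particular, it holds for solutions of the extended equation with bounded initial data.

*Stability.* If $\mu$ has bounded second moment, then for all $R\ge1$,
$$(z-x)\cdot\big(G(z,m)-G(x,\mu)\big)+|\Gamma(z,m)-\Gamma(x,\mu)|^2\le C\big(R+|x|\mathbf 1_{|x|>R}\big)\big(|z-x|^2+\mathcal W_2(m,\mu)^2\big).\tag{B.3}$$
For processes satisfying (B.2), the term containing the indicator has expectation at most $Ce^{-cR^2}$.

Suppose that two such processes, driven by the same noise, solve the equation up to additional terms $\beta\,dt+dN$, with $N$ a martingale. Let $\epsilon$ bound their initial mean-square distance and $\mathbb E[(\int_0^T|\beta|)^2+\langle N\rangle_T]$. Itô's formula and the Burkholder–Davis–Gundy and Gronwall inequalities give
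$$\mathbb E\sup_{t\le T}|z_t-x_t|^2\le Ce^{CR}\big(\epsilon+e^{-cR^2}\big).\tag{B.4}$$
This tends to zero if $\epsilon\to0$ and then $R\to\infty$.

Uniqueness follows. For existence, compose $\tilde f$ with the projection onto the ball of radius $k$. The coefficients become globally Lipschitz, so a solution exists [15]. These solutions satisfy (B.2) uniformly in $k$, and they form a Cauchy sequence by (B.4).

The resulting law $\mu_t$ is continuous in $\mathcal P_2$. Let $T^*>0$ be its exit time from $\mathcal O$. Fix $T<T^*$, and choose $\eta$ with $\operatorname{dist}(\mu_t,\mathcal O^c)\ge2\eta$ on $[0,T]$. Let $r$ be given by Lemma A.2.

### B.3. Proof of Theorem 2.1

**Step 1: the auxiliary network.** Put $\ell=\log\gamma$ and $\varepsilon=\ell\gamma^{-1/2}$. Let $\tau_i$ be the first time at which either $|x^i|\ge\ell$, or $\int\sigma(x^i)dW^i$ has made an increment of size $\varepsilon$ within a time $1/\gamma$. Set $\theta_t^i=\mathbf 1_{t<\tau_i}$, and define the adapted process $\mathbf y$ by
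$$y^i_t=x^i_{t\wedge\tau_i}+\gamma\int_{t\wedge\tau_i}^tF^i(\mathbf y_{t'})\,dt'.$$
Let $\rho$ be the first time at which $t=T$, or $\frac1n\sum_j|x^j-y^j|\ge\gamma^{-2}$, or $\mathbf y$ leaves $V^n$. Before $\rho$,
$$dy^i=\gamma F^i(\mathbf y)dt+\theta^i\big(f(y^i)dt+\sigma(y^i)dW^i\big)+\xi^idt,\qquad\xi^i=\gamma\theta^i\big(F^i(\mathbf x)-F^i(\mathbf y)\big).$$
When $\theta^i=1$, we have $x^i=y^i\in V$. Hence (R1) gives $\|\boldsymbol\xi\|\le C/\gamma$.

Over any interval of length $1/\gamma$, the terms other than $\gamma F$ contribute at most $C\varepsilon$ in the maximum norm. Gronwall's lemma gives
$$\|\mathbf y_{t+u/\gamma}-\Psi_u\mathbf y_t\|\le C_s\varepsilon\qquad(u\le s,\ t+u/\gamma\le\rho),\tag{B.5}$$
provided the fast orbit stays a fixed distance inside $V^n$. This is the case in each use below, by (A.3) or by Lemma A.2 and isolation. In particular, $\mathbf y$ does not leave $V^n$ during the times considered.

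**Step 2: the initial layer.** Choose $\delta_n\to0$ so slowly that the event
$$\mathcal E=\{\mathcal W_2(\mu_{\mathbf x_0},\nu)+\mathcal W_2(\mu_{\bar{\mathbf x}_0},\mu_0)\le\delta_n\}$$
has probability tending to one. On $\mathcal E$, we have $\|F(\bar{\mathbf x}_0)\|\le C\delta_n$. By (H3), there is $\mathbf z^*\in\mathcal Z_\eta$ within $C\delta_n$ of $\bar{\mathbf x}_0$.

Let $\omega(s)=\sup_{u\ge s}\sup|\psi_u-\psi_\infty|$. By (A.3),
$$\|\Psi_s\mathbf x_0-\mathbf z^*\|\le\omega(s)+C_s\delta_n.$$
Fix $s_0$ such that $\omega(s_0)$ is sufficiently small compared with $r$. Put $t_0=s_0/\gamma$ and $\mathcal E'=\mathcal E\cap\{\rho>t_0\}$. On $\mathcal E'$, (B.5) gives $\mathbf y_{t_0}\in B(\mathbf z^*,r)$ and $\|F(\mathbf y_{t_0})\|\le C\omega(s_0)+o(1)$.

For every fixed $s\ge s_0$, we have $\Phi(\Psi_{s_0}\mathbf x_0)=\Phi(\Psi_s\mathbf x_0)$. Thus $\|\Phi(\mathbf y_{t_0})-\bar{\mathbf x}_0\|\le C\omega(s)+o(1)$. Since $s$ is arbitrary,
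$$\|\Phi(\mathbf y_{t_0})-\bar{\mathbf x}_0\|\to0\quad\text{uniformly on }\mathcal E'.\tag{B.6}$$

**Step 3: confinement.** On $\mathcal E'$, set $\mathbf z_t=\Phi(\mathbf y_t)$ and $\Delta_t=\|\mathbf y_t-\mathbf z_t\|$. Let $\vartheta$ be the first time $t\ge t_0$ at which
$$t=\rho,\qquad\text{or}\qquad\Delta_t\ge r/2,\qquad\text{or}\qquad\operatorname{dist}(\mu_{\mathbf z_t},\mathcal O^c)\le\eta.$$
Up to $\vartheta$, $\mathbf y_t$ is within $r/2$ of $\mathbf z_t\in\mathcal Z_\eta$, so these quantities are well defined. Set $\vartheta=\rho$ on $\mathcal E\setminus\mathcal E'$, and $\vartheta=0$ outside $\mathcal E$.

For a large fixed $s_1$, (A.2) and (B.5) give $\|F(\mathbf y_{t+s_1/\gamma})\|\le\frac12\|F(\mathbf y_t)\|+C\varepsilon$. By iteration,
$$\Delta_t+\|F(\mathbf y_t)\|\le C\big(\|F(\mathbf y_{t_0})\|e^{-c\gamma(t-t_0)}+\varepsilon\big)\qquad(t_0\le t\le\vartheta),\tag{B.7}$$
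with $C$ independent of $s_0$. By the choice of $s_0$, the alternative $\Delta_t\ge r/2$ never occurs.

**Step 4: the projected equation.** Since $D\Phi\,F=0$, Itô's formula on $[t_0,\vartheta]$ reads
$$d\mathbf z=D\Phi(\mathbf y)\big[\theta f(\mathbf y)dt+\theta\sigma(\mathbf y)d\mathbf W+\boldsymbol\xi\,dt\big]+\mathcal I_\theta(\mathbf y)\,dt.$$
We have $\|\theta f(\mathbf y)\|\le C\ell$ and $\|D\Phi(\mathbf y)-D\Phi(\mathbf z)\|\le C\Delta_t$. Also, every block matrix satisfies $\sum_j|X_{ij}|^2\le C\|X\|^2$. Lemma B.1 therefore gives
$$dz^i=\big(G(z^i,\mu_{\mathbf z})+\beta^i\big)dt+\Gamma(z^i,\mu_{\mathbf z})\,dW^i+dN^i,\tag{B.8}$$
where $N^i$ is a martingale. With $\chi^j=(1-\theta^j)(1+|z^j|)$, the errors satisfy
$$|\beta^i|\le C\Big(\ell\Delta_t+\frac1\gamma+\frac1n+\chi^i+\frac1n\sum_j\chi^j\Big),\qquad\frac{d\langle N^i\rangle}{dt}\le C\Big(\Delta_t^2+\frac1n+1-\theta^i\Big).$$
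By (B.7), $\int_{t_0}^\vartheta(\ell\Delta_t+\Delta_t^2)dt\to0$ uniformly. In particular, (B.2) applies to the $z^i$ on $[t_0,\vartheta]$.

**Step 5: few agents are replaced.** Cover $[0,T]$ by $O(\gamma)$ overlapping intervals of length $2/\gamma$. The exponential martingale inequality bounds the probability of a large noise increment for agent $i$ by $C\gamma e^{-c\ell^2}$.

On $\mathcal E$, $\mathbf y$ is bounded before $t_0\wedge\rho$. Thus, if $|x^i_{\tau_i}|\ge\ell$ with $\tau_i\le\vartheta$, then $\tau_i>t_0$ and $|z^i_{\tau_i}|\ge\ell-r$. With (B.2), this gives
$$\mathbb P(\tau_i\le\vartheta)\le Ce^{-c\ell^2}.\tag{B.9}$$
Only agents with $\tau_j\le\vartheta$ contribute to $\sum_j|x^j-y^j|$. The Cauchy–Schwarz inequality, (R2) and (B.2) yield
$$\mathbb E\sup_{t\le\vartheta}\frac1n\sum_j|x^j_t-y_t^j|\le C\gamma^{q/2}e^{-c\ell^2}=o(\gamma^{-2}).$$
Hence $\mathbb P(\vartheta=\rho<T)\to0$, and $\mathbb P(\mathcal E')\to1$.

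**Step 6: convergence.** By (B.2) and (B.9), the errors in (B.8) satisfy $\mathbb E[(\int|\beta^i|)^2+\langle N^i\rangle_\vartheta]\to0$, uniformly in $i$. By (B.6), $\mathbf 1_{\mathcal E'}(z^i_{t_0}-\bar x^i_{t_0})\to0$ in mean square. Moreover,
$$\mathcal W_2(\mu_{\mathbf z_t},\mu_t)^2\le\frac2n\sum_j|z_t^j-\bar x_t^j|^2+2\mathcal W_2(\mu_{\bar{\mathbf x}_t},\mu_t)^2.$$
The supremum in time of the last term tends to zero in mean, by the law of large numbers on path space. Apply (B.3) to each $z^i-\bar x^i$, average over $i$, and argue as for (B.4). We obtain
$$\frac1n\sum_i\mathbb E\Big[\mathbf 1_{\mathcal E'}\sup_{t_0\le t\le\vartheta}|z^i_t-\bar x^i_t|^2\Big]\to0.\tag{B.10}$$
By exchangeability, each term tends to zero. The third alternative in the definition of $\vartheta$ requires $\mathcal W_2(\mu_{\mathbf z_\vartheta},\mu_\vartheta)\ge\eta$, so its probability also tends to zero. Consequently $\mathbb P(\vartheta=T<\tau_i)\to1$.

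On this event, $x^i=y^i$ and $F^i(\mathbf x)=F^i(\mathbf y)+O(\gamma^{-2})$. Since $F(\mathbf y)$ is bounded before $t_0$, (B.7) proves (ii).

For (iii), fix $s\ge s_0$. On $[0,s/\gamma]$, the first expression tends to zero by (A.3), (B.5) and the continuity of $\bar x^i$. On $[s/\gamma,T]$, it is at most $Ce^{-cs}+\omega(s)+o(1)$ by (B.7) and (B.10). Now let $s\to\infty$. The second limit follows from
$$\mathcal W_1(\mu_{\mathbf x_t},\mu_t)\le\gamma^{-2}+\Delta_t+\mathcal W_2(\mu_{\mathbf z_t},\mu_t).$$

Finally, for $0<t\le T$, $\mu_t$ is a limit of balanced empirical measures supported in the closed set $\{\operatorname{dist}(\cdot,U^c)\ge\delta\}$. Every point of its support is a limit of their atoms, so $\mu_t\in\mathcal M$. The extended coefficients therefore agree with the original ones along the solution. Conversely, any solution of (2.2) with law in $\mathcal M$ solves the extended equation. This proves (i). ∎

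## Appendix C. Failure of balance and of commutation

*Proof of Theorem 3.1.* Fix $t>0$. Let $\Delta$ be the largest $\|\cdot\|_2$-increment of $\mathbf W$ over subintervals of $[0,t]$ of length at most $1/\gamma$. Then $\mathbb E\Delta^2$ is at most twice the corresponding quantity for one Brownian motion, and so tends to zero.

**Step 1: synchronization.** With $\bar W^p$ the mean noise of population $p$,
$$du^{p,i}=-\big(1+\gamma g_p(\bar s_E+\bar s_I)\big)u^{p,i}dt+d(W^{p,i}-\bar W^p).$$
The damping is the same for all $i$ and is at least $\gamma$. Use variation of constants, and integrate by parts on intervals of length $1/\gamma$. This gives $\|\mathbf u_{t'}\|_2\le e^{-\gamma t'}\|\mathbf u_0\|_2+C\Delta$. Hence $\sup_{[t/2,t]}\|\mathbf u\|_2\to0$ in probability.

**Step 2: the means cannot return to the origin.** The means satisfy
$$dm=\gamma\big[X(m)+O((1+|m|)\|\mathbf u\|_2)\big]dt-m\,dt+d\bar W,$$
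where $X_p(m)=g_p[\mathsf s(m_E)(1-m_p)-\mathsf s(m_I)(1+m_p)]$. The Jacobian
$$J=DX(0)=\begin{pmatrix}8&-16\\4&-6\end{pmatrix}$$
has eigenvalues $1\pm\mathrm i\sqrt{15}$. Choose an inner product for which $\langle m,Jm\rangle_*=|m|_*^2$. In a small ball $\{|m|_*<\eta_1\}$, the flow of $-X$ decreases $|m|_*$ at rate at least $1/2$.

The noise is additive, so the equation holds path by path and can be read backward in time. Over each interval of length $1/\gamma$ spent in the ball, the deviation from this flow is $O(\Delta+\sup_{[t/2,t]}\|\mathbf u\|_2+1/\gamma)$. Thus, outside an event of vanishing probability, $|m_t|_*<\eta_1/2$ implies $|m|_*<\eta_1$ throughout $[t/2,t]$.

Since $\eta_1$ can be taken arbitrarily small, it remains to find $\eta_2>0$ such that
$$\mathbb P\big(\|\mathbf v\|_2<\eta_2\text{ throughout }[t/2,t]\big)\to0.\tag{C.1}$$

**Step 3: the network cannot stay near the origin.** Direct differentiation gives $\|DF(\mathbf v)-DF(0)\|_{2\to2}\le C\|\mathbf v\|_2$. The matrix $DF(0)$ acts as $J$ on the means and as $-2g_p$ on the centered parts.

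Condition on the initial state, and let $\mathcal A$ be the set of noise paths for which the event in (C.1) occurs. Put $\epsilon=(n\gamma)^{-2}$. Let $\mathbf k$ be the path whose $2n$ coordinates rise linearly from $0$ to $\epsilon$ during $[t/2,t/2+\gamma^{-2}]$ and are otherwise constant. Its squared Cameron–Martin norm is $2n\epsilon^2\gamma^2\to0$.

Fix an integer $j\ge1$, and suppose that both $\mathbf W$ and $\mathbf W+j\mathbf k$ belong to $\mathcal A$. The difference $\mathbf d$ of the two solutions vanishes at $t/2$ and satisfies
$$\dot{\mathbf d}=\gamma\big(DF(0)+O(\eta_2+1/\gamma)\big)\mathbf d+j\dot{\mathbf k}.$$
At the end of the ramp, $\mathbf d=j\epsilon(\mathbf 1+O(1/\gamma))$. Hence $\mathcal Q=|\mathbf d_{\rm mean}|_*^2-\|\mathbf d_{\rm centered}\|_2^2$ is then at least $c\epsilon^2$. Afterwards, if $\eta_2$ is small,
$$\dot{\mathcal Q}\ge\gamma\big(|\mathbf d_{\rm mean}|_*^2+\|\mathbf d_{\rm centered}\|_2^2\big)\ge\gamma\mathcal Q.$$
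Thus $\mathcal Q(t)\ge c(n\gamma)^{-4}e^{\gamma t/3}\to\infty$, because $\gamma/\log n\to\infty$. This contradicts $\|\mathbf d\|_2\le2\eta_2$.

For any fixed $N$, the sets $\mathcal A-j\mathbf k$, $0\le j<N$, are therefore disjoint when $n$ is large. By the Cameron–Martin theorem, each has probability $\mathbb P(\mathcal A)+o(1)$, uniformly in the initial state. Hence $\limsup\mathbb P(\mathcal A)\le1/N$ for every $N$, which proves (C.1). ∎

*Proof of Proposition 4.1.* Put
$$\mathsf w(x)=\sum_{k\ge1}2^{-k}k^{-2}\cos kx,\qquad H(\mathbf x)=\frac1{2n^2}\sum_{i,j}\mathsf w(x^i-x^j).$$
Both $\mathsf w$ and $-\mathsf w''$ are positive definite. Therefore $H\ge0$ and $\sum_i\partial_i^2H\le-\mathsf w''(0)/n=1/n$. Also $\partial_iH=-F^i/n$ and $H(\mathbf x_0)\le1/n$. Itô's formula and cyclic symmetry give
$$\mathbb E\int_0^T|\gamma F^i(\mathbf x_t)|^2dt\le(1+T)\frac{\gamma}{n},$$
which proves the first claim.

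For the second, $\sum_iF^i=0$, so the mean displacement is exactly $\frac1n\sum_jW^j$. The configuration $\mathbf x_0$ is a zero of $F$. The matrix $DF(\mathbf x_0)$ is circulant, and its eigenvalues on mean-zero vectors are
$$\frac{2^{-n}-\frac12(2^{-k}+2^{k-n})}{1-2^{-n}}<0,\qquad1\le k\le n-1.$$
The centered configuration thus starts at an exponentially stable equilibrium of the fast flow. The iteration used for (B.7) bounds its deviation on $[0,T]$ by $C_n$ times the modulus of continuity of $\mathbf W$ at scale $1/\gamma$, once that modulus is small. This tends to zero as $\gamma\to\infty$. ∎
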